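# On the Least Number of Fixed Points in Modern Continuous Hopfield Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** For large scaling factors $\beta$, a continuous Hopfield network with $n$ orthonormal patterns has $2^n-1$ fixed points, almost all of them unstable. Beise recently showed that such fixed points persist at faces of the pattern polytope that satisfy a separation condition, and observed numerically that this condition is common for well-conditioned patterns. We determine how many fixed points the condition number $\kappa$ alone guarantees for $n$ linearly independent unit patterns. For fixed $\kappa>1$ and $\beta/\log n\to\infty$, the logarithm of the least possible number is asymptotic to
$$\min\Big\{\beta,\ \frac{\kappa}{\kappa^2-1}\sqrt n\,\log n\Big\}.$$
For $\kappa=n^\alpha$ and in the limit $\beta\to\infty$, this logarithm is $n^{1/2-\alpha+o(1)}$ if $0<\alpha\le 1/6$ and $n^{1-4\alpha+o(1)}$ if $1/6\le\alpha<1/4$. For $\alpha>1/4$ we construct networks that have only polynomially many fixed points in this limit. The lower bounds count unstable fixed points and need no separation condition.

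## 1. Introduction

Hopfield networks [8] store patterns as attractive fixed points of an update rule. In the modern continuous version of Ramsauer et al. [12], this rule is the **continuous Hopfield function**
$$f(x)=W\,\mathcal S_\beta(W^Tx),\qquad \mathcal S_\beta(y)_j=\frac{\exp(\beta y_j)}{\sum_{i=1}^n\exp(\beta y_i)},\tag{1}$$
where the columns $w_1,\dots,w_n\in\mathbb R^d$ of $W$ are the patterns and $\beta>0$.

For orthonormal patterns, $f$ reduces to the scaled softmax function $\mathcal S_\beta$, whose fixed points were classified by Tiňo [14]. If $\beta>n$, there is one for each of the $2^n-1$ faces of the standard simplex, and only those belonging to the vertices are attractive.

Beise [4] extended the existence part of this picture to general unit patterns. If a face of the pattern polytope and its facets are *convexly inner product separated* (CIPS), then for large $\beta$ there is a fixed point near that face, and it is unstable unless the face is a vertex. That work expresses the expectation that nearly orthogonal patterns behave like orthogonal ones. In its experiments with condition number $2$, every sampled face passed the test. It gives no bound on the number of such faces in terms of the condition number.

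Other related work addresses different questions. Schimmenti and Ciarchi [13] derive local bifurcation criteria from the Gram matrix of the patterns. The fixed points of (1) with unit patterns are also the critical points of a Gaussian mixture, and the literature on such mixtures studies how *large* the number of modes and critical points can be [1, 6, 11]. To assess an existence theorem, one needs to know how *small* it can be.

In this work, we answer that question in terms of the condition number. For large $n$, an arbitrarily small fixed distortion can reduce the number of fixed points to $\exp(O(\sqrt n\log n))$, for all $\beta$ simultaneously. No weakening of the CIPS hypothesis can therefore yield exponentially many fixed points for all well-conditioned patterns. Conversely, once $\beta$ exceeds an explicit multiple of $\sqrt n\log n$, every network with the same condition number has that many unstable fixed points, with the same leading constant in the exponent. For growing condition numbers and $\beta\to\infty$, we find two further transitions, at $n^{1/6}$ and $n^{1/4}$.

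## 2. Main Result

We write $[n]=\{1,\dots,n\}$, and $\|\cdot\|$ denotes the Euclidean or spectral norm. The standard unit vectors are $e_j$, the all-ones vector is $\mathbf 1$, and $\mathbf 1_J$ is the indicator vector of $J$. Inequalities between vectors hold componentwise. The set of fixed points of $f$ is $\mathrm{Fix}(f)$. A fixed point is **unstable** if the Jacobian there has spectral radius greater than one.

Let $\mathcal W(n,\kappa)$ be the set of matrices with $n$ linearly independent unit columns, in any dimension $d\ge n$, whose **condition number** (largest divided by smallest singular value) is at most $\kappa$. We study
$$N(n,\kappa,\beta):=\min_{W\in\mathcal W(n,\kappa)}|\mathrm{Fix}(f)|,\qquad N_\infty(n,\kappa):=\min_{W\in\mathcal W(n,\kappa)}\ \liminf_{\beta\to\infty}|\mathrm{Fix}(f)|.$$

**Theorem 2.1.** *Fix $\kappa>1$ and let $\beta=\beta(n)$ satisfy $\beta/\log n\to\infty$. Then, as $n\to\infty$,*
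$$\log N(n,\kappa,\beta)=(1+o(1))\min\Big\{\beta,\ \frac{\kappa}{\kappa^2-1}\sqrt n\,\log n\Big\}.$$
*The lower bound holds for the unstable fixed points alone. The upper bound is attained by a matrix that does not depend on $\beta$.*

**Theorem 2.2.** *Fix $\alpha>0$. As $n\to\infty$,*
$$\log N_\infty(n,n^\alpha)=\begin{cases}n^{1/2-\alpha+o(1)}&\text{if }0<\alpha\le1/6,\\ n^{1-4\alpha+o(1)}&\text{if }1/6\le\alpha<1/4,\\ O_\alpha(\log n)&\text{if }\alpha>1/4.\end{cases}$$
*In the first two cases, the lower bound holds for the unstable fixed points alone.*

The same arguments show how close to orthogonal the patterns must be to guarantee exponential growth.

**Corollary 2.3.** *A sequence $\kappa_n\ge1$ satisfies $\liminf_n n^{-1}\log N_\infty(n,\kappa_n)>0$ if and only if $\kappa_n=1+O(n^{-1/2})$.*

Two mechanisms underlie the upper bounds. In the first, a single pattern, the *hub*, has inner product of order $n^{-1/2}$ with all others. The barycenter of $k$ other patterns has inner product about $1/k$ with its own vertices, so the hub wins once $k$ exceeds a multiple of $\sqrt n$. In the second, the patterns are indexed by pairs of points on a tree. A state supported in two distant parts of the tree is then defeated by a pattern that combines these parts.

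**Remark 2.4.** Following [4, Definition 2.2], a nonempty set $J\subset[n]$ is **CIPS** if
$$\max_{j\in J}w_j^Tx>\max_{v\notin J}w_v^Tx\quad\text{for all }x\in\mathrm{conv}\{w_j:j\in J\}.$$
The lower bound in Theorem 2.2 comes from sets all of whose nonempty subsets are CIPS. Distinct faces give distinct fixed points in [4, Theorem 3.1]. Hence the three rates in Theorem 2.2 also describe the worst-case number of faces to which that theorem applies.

## 3. Mathematical Formulation and Proofs

Let $G=W^TW$, and let $G_J$ be its principal submatrix on $J$. Every positive definite matrix with unit diagonal arises in this way. Since $W$ is injective, $x=Wp$ puts $\mathrm{Fix}(f)$ in bijection with the solutions of
$$p=\mathcal S_\beta(Gp).\tag{2}$$
Throughout,
$$s:=\tfrac12(\kappa-\kappa^{-1}),\qquad\text{so that}\qquad \frac1{2s}=\frac{\kappa}{\kappa^2-1}\quad(\kappa>1).$$

A nonzero vector $z\ge0$ is an **equilibrium** if $Gz\le\mathbf 1$, with equality on the support of $z$. An index $v$ is **tight** if $(Gz)_v=1$, and $z$ is **strict** if all tight indices lie in its support. An equilibrium is determined by its support $J$, on which it equals $G_J^{-1}\mathbf 1$. Lemma A.1 in the appendix records the standard relation between equilibria and fixed points for large $\beta$.

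The results of Section 2 follow from two examples and two lower bounds.

**Theorem 3.1 (Hub configuration).** *Let $n\ge4$ and $1<\kappa<\sqrt{n-1}$, and put*
$$t=\frac{s}{\sqrt{n-1}},\qquad r=\frac{2s^2}{n-2},\qquad k_*=\frac{1-r}{t-r}.$$
*There is a $W\in\mathcal W(n,\kappa)$ with $G_{jn}=t$ and $G_{ij}=r$ for all distinct $i,j<n$. For every $\beta>0$ it satisfies*
$$|\mathrm{Fix}(f)|\le C_0\sum_{0\le k\le k_*}\binom{n-1}{k},$$
*where $C_0$ is an absolute constant. If $\beta\le n/4$, the bound also holds with $\beta/\log(n/(2\beta))$ in place of $k_*$.*

**Theorem 3.2.** *Fix $\kappa>1$ and $0<\varepsilon<1$, and let $n\ge n_0(\kappa,\varepsilon)$. Suppose that the integer $k\ge2$ satisfies*
$$k\le(1-\varepsilon)\sqrt n/s,\qquad (1+\varepsilon)\,k\log(n/k)\le\beta.\tag{3}$$
*Then for every $W\in\mathcal W(n,\kappa)$ there are at least $(n/(2k))^k$ fixed points at which the Jacobian has at least $k-1$ eigenvalues greater than one.*

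**Theorem 3.3.** *There is an absolute constant $c>0$ with the following property. Let $W\in\mathcal W(n,\kappa)$, and let $k$ be an integer with*
$$2\le k\le c\,\min\Big\{\frac{\sqrt n}{\kappa},\ \frac{n}{(\kappa\log n)^4}\Big\}.$$
*Then at least $(n/(2k))^k$ sets of size $k$ are supports of strict equilibria and have all their nonempty subsets CIPS.*

**Theorem 3.4 (Tree configuration).** *For every integer $h\ge1$ there is a $K\ge1$ with the following property. For all integers $D\ge2$ and $n\ge KD^{2h}$, there is a $W\in\mathcal W(n,KD^{(h+1)/2})$ all of whose equilibria are strict and have support of size at most $Kn/D^{2h}$.*

We first deduce the results of Section 2. We use that $k_*\sim\sqrt n/s$ whenever $\kappa=o(\sqrt n)$, and that $\sum_{k\le x}\binom nk\le(en/x)^x$ for $0<x\le n$.

*Proof (Theorem 2.1).* Theorem 3.1 gives $\log N\le(1+o(1))\sqrt n\log n/(2s)$. If $\beta\le n^{2/3}$, its last assertion also gives $\log N\le(1+o(1))\beta$. For larger $\beta$ the first bound is eventually the smaller one. This proves the upper bound.

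For the lower bound, let $k$ be the largest integer satisfying (3). Then $k\to\infty$, and $k+1$ violates one of the two inequalities. Hence
$$k\log\frac n{2k}\ge(1-o(1))\min\Big\{\frac{\beta}{1+\varepsilon},\ \frac{1-\varepsilon}{2s}\sqrt n\log n\Big\}.$$
Apply Theorem 3.2 and let $\varepsilon\to0$. ∎

*Proof (Theorem 2.2).* The lower bounds follow from Theorem 3.3 with the largest admissible $k$, together with Lemma A.1. Theorem 3.1 gives the upper bound for $\alpha\le1/6$.

By Lemma A.1, the network in Theorem 3.4 has at most $n^{Kn/D^{2h}}$ fixed points for large $\beta$. For $\alpha<1/4$ take $D=\lfloor(n^\alpha/K)^{2/(h+1)}\rfloor$, which is admissible for large $n$. This gives
$$\log N_\infty(n,n^\alpha)=O_h\big(n^{1-4\alpha h/(h+1)}\log n\big),$$
and $h$ is arbitrary. For $\alpha>1/4$ choose $h$ with $(h+1)/(4h)<\alpha$ and take $D=\lfloor(n/K)^{1/(2h)}\rfloor$. For large $n$ the condition number is then at most $n^\alpha$, and $n/D^{2h}\le4^hK$. ∎

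*Proof (Corollary 2.3).* Suppose $(\kappa_n-1)\sqrt n\to\infty$ along a subsequence. Theorem 3.1 with $\kappa=\min\{\kappa_n,2\}$ then has $k_*=o(n)$, so $\log N_\infty=o(n)$ along this subsequence.

Conversely, let $\kappa=\kappa_n\le1+C/\sqrt n$ with $C\ge1$, so that $s\le C/\sqrt n$. Let $1\le|J|\le n/(9C^2)$. Lemma 3.5(1) below and the Cauchy–Schwarz inequality give $\sum_{j\in J\setminus\{v\}}|G_{vj}|\le1/3$ for every $v$. By the Neumann series, $G_J^{-1}\mathbf 1$ has entries in $[1/2,3/2]$. Its extension $z$ by zero satisfies $(Gz)_v\le1/2$ outside $J$. Thus each of these exponentially many sets supports a strict equilibrium, and Lemma A.1 applies. ∎

We next give two auxiliary results. The first uses the argument behind the Bhatia–Davis inequality [5] and the second moment form of the Jacobian, as in [12] and [4, Lemma 3.4].

**Lemma 3.5.** *Let $W\in\mathcal W(n,\kappa)$.*

1. *The eigenvalues of $G$ lie in $[\kappa^{-2},\kappa^2]$. The rows of $G$ have norm at most $\kappa$, those of $G-I$ have norm at most $s$, and $|G_{ij}|\le1-\kappa^{-2}$ for $i\ne j$.*
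2. *If $p$ solves (2) and $\emptyset\ne J\subset[n]$, the Jacobian of $f$ at $Wp$ has at least $|J|-1$ eigenvalues that are at least $\beta\kappa^{-2}\min_{j\in J}p_j$.*

*Proof.* The extreme eigenvalues of $G$ satisfy $\lambda_-\le1\le\lambda_+\le\kappa^2\lambda_-$, so they lie in the stated interval. Also $(G^2)_{ii}\le\lambda_+G_{ii}\le\kappa^2$. Since $(G-\lambda_-I)(\lambda_+I-G)$ is positive semidefinite,
$$(G^2)_{ii}-1\le(\lambda_+-1)(1-\lambda_-)\le(\kappa^2\lambda_--1)(1-\lambda_-)\le s^2.$$
Testing $G$ on $e_i\pm e_j$ gives $1-|G_{ij}|\ge\lambda_-$.

The Jacobian at $x=Wp$ is symmetric, with quadratic form $u\mapsto\beta\sum_vp_v((w_v-x)^Tu)^2$. Let $u=Wq$, where $q$ is supported on $J$ and $\mathbf 1^Tq=0$. Then $\|q\|\le\kappa\|u\|$, and
$$\|u\|^2=\sum_{j\in J}q_j(w_j-x)^Tu\le\kappa\|u\|\Big(\sum_{j\in J}((w_j-x)^Tu)^2\Big)^{1/2}.$$
These $u$ form a space of dimension $|J|-1$, so the min-max principle proves the second part. ∎

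The second lemma selects many sets on which given vectors have small sums. Conditions of this kind originate in sparse recovery [7, 15], where martingale estimates for random supports were used in [2, 3]. Here individual inner products need not be small, so we also exclude certain pairs of indices.

**Lemma 3.6.** *Consider a graph on $V\subset[n]$ with degrees at most $\Delta$. Let $k\ge2$ and*
$$n-|V|+k(\Delta+1)\le R\le n/2.$$
*Let at most $n^3$ pairs $(u,\tau)$ be given, with $u\in\mathbb R^n$, $\tau>0$ and $\|u\|_\infty\le\tau$. Then at least $(n/(2k))^k$ independent sets $J\subset V$ of size $k$ satisfy, for all these pairs,*
$$\Big|\sum_{j\in J}u_j\Big|\le\frac{k}{n-R}\Big(|\mathbf 1^Tu|+\sqrt R\,\|u\|+\frac{\|u\|^2}{\tau}\Big)+4\tau\log n.\tag{4}$$

*Proof.* Choose $k$ vertices successively, each uniformly among those neither equal nor adjacent to an earlier one. At every step at most $R$ elements of $[n]$ are unavailable. Conditionally on the past, the next vertex $j$ therefore satisfies
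$$|\mathbb E\,u_j|\le\frac{|\mathbf 1^Tu|+\sqrt R\,\|u\|}{n-R},\qquad \mathbb E\,u_j^2\le\frac{\|u\|^2}{n-R}.$$
As $e^x\le1+x+x^2$ for $|x|\le1$, we have $\mathbb E\,e^{\pm u_j/\tau}\le\exp(|\mathbb E\,u_j|/\tau+\mathbb E\,u_j^2/\tau^2)$. Multiplying over the steps and applying Markov's inequality shows that (4) fails for a given pair with probability at most $2n^{-4}$. Since $n\ge4$, it holds for all pairs with probability at least $1/2$. Each set is chosen with probability at most $k!\,(2/n)^k\le\frac12(2k/n)^k$, which gives the count. ∎

*Proof (Theorem 3.1).* The assumption on $\kappa$ gives $0<r<t<s/\kappa=(1-\kappa^{-2})/2$. On the span of $e_n$ and $\mathbf 1_{[n-1]}/\sqrt{n-1}$, the matrix $G$ acts as
$$\begin{pmatrix}1&s\\ s&1+2s^2\end{pmatrix},$$
with eigenvalues $(1+\kappa^{-2})/2$ and $(1+\kappa^2)/2$. All other eigenvalues equal $1-r$, which lies between these two. So $W$ exists and has condition number exactly $\kappa$.

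We adapt Tiňo's observation [14] that the coordinates of a softmax fixed point take at most two values. Put $A=1-r\in(0,1)$ and $B=1-2t+r$. Since $r\ge2t^2$, we have $B\ge1/2$. For a probability vector $p$ and $j<n$,
$$(Gp)_n-(Gp)_j=t-r+Bp_n-Ap_j.\tag{5}$$
Let $p$ solve (2). Set $u_j=\beta Ap_j$ for $j<n$, $u_n=\beta Bp_n$, and $\varphi(u)=u-\log u\ge1$. Taking logarithms in (2) and using (5) gives
$$\varphi(u_j)=\varphi(u_n)+b\quad(j<n),\qquad b:=\beta(t-r)+\log(B/A).$$
Thus each $u_j$ with $j<n$ equals one of two numbers $u_-\le1\le u_+$ at which $\varphi$ takes this common value.

Let $J=\{j<n:u_j>1\}$ and $k=|J|$. For $j\in J$,
$$u_j>\varphi(u_j)\ge1+b>\beta(t-r).$$
Hence $p_j>1/k_*$ on $J$, and $k<k_*$. If $\beta\le n/4$, then $k\le ku_+\le\beta$, and so $u_-\le\beta/(n-1-k)\le2\beta/n$. It follows that $u_+\ge\varphi(u_+)=\varphi(u_-)\ge\log(n/(2\beta))$, and hence $k\le\beta/\log(n/(2\beta))$.

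It remains to bound the number of fixed points with a given $J$. Each is determined by a positive solution $(u_+,u_-,u_n)$ of
$$\varphi(u_+)=\varphi(u_-)=\varphi(u_n)+b,\qquad \frac{ku_++(n-1-k)u_-}{A}+\frac{u_n}{B}=\beta.\tag{6}$$
This system has at most countably many positive solutions. Indeed, fix one of the two branches of $\varphi^{-1}$ for each unknown. The left side of the last equation is then an analytic function of the common value $\vartheta=\varphi(u_+)$ on $(\max\{1,1+b\},\infty)$. It tends to $0$ or $\infty$ as $\vartheta\to\infty$, so it is not identically $\beta$.

By Khovanskii's theorem [9], the common zero set in $\mathbb R^3$ of three affine functions of $x_1,x_2,x_3,e^{x_1},e^{x_2},e^{x_3}$ has at most $C_0$ connected components, with $C_0$ independent of the coefficients. System (6) has this form in the logarithms of its unknowns. Its solution set is countable, so it has at most $C_0$ points. ∎

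*Proof (Theorem 3.2).* Write $\ell=\log n$ and $E=G-I$. All error terms depend only on $\kappa$, $\varepsilon$ and $n$.

*Choice of the faces.* Call $i$ and $j$ *neighbors* if $|E_{ij}|>\ell^{-2}$. By Lemma 3.5, each index has at most $s^2\ell^4$ neighbors. Let $F$ be obtained from $E$ by setting the entries between neighbors to zero, and let
$$X=\{v:|(E\mathbf 1)_v|>\sqrt n/\ell\}.$$
Since $\|E\mathbf 1\|\le\kappa^2\sqrt n$, we have $|X|\le\kappa^4\ell^2$.

Let $V$ consist of the indices that are neither in $X$ nor neighbors of an element of $X$. Join two elements of $V$ if they are neighbors or have a common neighbor in $[n]$. Lemma 3.6 applies to this graph with $R=O(\sqrt n\,\ell^8)$. For each $v$ we use three test vectors:

- $u_j=|F_{vj}|$, with $\tau=\ell^{-2}$. Here $\|u\|\le s$ and $\mathbf 1^Tu\le s\sqrt n$.
- $u_j=F_{vj}$, with $\tau=\ell^{-2}$. Here $|\mathbf 1^Tu|\le\sqrt n/\ell+s^2\ell^4$ if $v\notin X$.
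- $u_j=\sum_{i\text{ neighbor of }j}|G_{vi}|$, with $\tau=\kappa s^2\ell^4$. Here $\|u\|\le\tau$, because the adjacency matrix of the neighbor relation has norm at most $s^2\ell^4$.

Fix one of the at least $(n/(2k))^k$ resulting sets $J$. Let $Y$ consist of $X$ and all neighbors of elements of $J$. Then $Y\cap J=\emptyset$ and $|Y|=O(k\ell^4)$. By (3) and (4),
$$\sum_{j\in J}|F_{vj}|\le1-\frac\varepsilon2,\qquad\sum_{i\in Y}|G_{vi}|=O(\ell^5)\qquad(v\in[n]),\tag{7}$$
$$(F\mathbf 1_J)_v=O(1/\ell)\qquad(v\notin X).\tag{8}$$
Indices in $Y\setminus X$ have exactly one neighbor in $J$, and all other indices have none. With $\delta=\frac14\min\{\kappa^{-2},\varepsilon/2\}$, it follows from (7), (8) and Lemma 3.5 that
$$(E\mathbf 1_J)_v\le1-4\delta+o(1)\quad(v\in Y),\qquad (E\mathbf 1_J)_v=O(1/\ell)\quad(v\notin Y).\tag{9}$$

*Construction of the fixed point.* Put $L=\beta/k$, so that $L\ge(1+\varepsilon)\log(n/k)\ge\ell/3$. Let $Q$ be the box of all $z=\mathbf 1_J+\xi+\zeta$, where $\xi$ is supported on $J$, $\zeta\ge0$ vanishes on $J$, and
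$$\|\xi\|_\infty\le\ell^{-1/2},\qquad\zeta_v\le n^{-\delta}\quad(v\in Y),\qquad\zeta_v\le(k/n)^{1+\varepsilon/2}\quad(v\notin J\cup Y).$$
Define a continuous map $\Phi$ on $Q$ by
$$c(z)=1-\frac{\mathbf 1^T\zeta}{k}+\frac1k\sum_{j\in J}\Big((Ez)_j-\frac{\log z_j}{L}\Big),$$
$$\Phi(z)_v=\begin{cases}c(z)-(Ez)_v+L^{-1}\log z_v&\text{if }v\in J,\\ \exp\big(L((Gz)_v-c(z))\big)&\text{if }v\notin J.\end{cases}$$
A fixed point of $\Phi$ satisfies $\mathbf 1^Tz=k$ and $z_v=\exp(L((Gz)_v-c(z)))$ for all $v$. Hence $p=z/k$ solves (2).

We show that $\Phi(Q)\subset Q$. By (7) and $k=O(\sqrt n)$,
$$\|G\zeta\|_\infty\le O(\ell^5n^{-\delta})+\kappa\sqrt n\,(k/n)^{1+\varepsilon/2}=O(1/\ell),$$
$$\mathbf 1^T\zeta/k\le O(\ell^4n^{-\delta})+(k/n)^{\varepsilon/2}=O(1/\ell).$$
For $j\in J$, (8) now gives $(Ez)_j=(F\xi)_j+O(1/\ell)$. By symmetry of $F$ and (8) again, $\sum_{j\in J}(F\xi)_j=\xi^TF\mathbf 1_J=O(k/\ell)$. Thus $c(z)=1+O(1/\ell)$, and (7) yields
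$$|\Phi(z)_j-1|\le(1-\varepsilon/2)\,\ell^{-1/2}+O(1/\ell)\le\ell^{-1/2}\qquad(j\in J).$$
For $v\notin J$ we have $\sum_{j\in J}|E_{vj}|\le2$, so $(Gz)_v=(E\mathbf 1_J)_v+o(1)$. By (9),
$$\Phi(z)_v\le e^{-L(4\delta-o(1))}\le n^{-\delta}\qquad(v\in Y),$$
$$\Phi(z)_v\le e^{-L(1-o(1))}\le(k/n)^{1+\varepsilon/2}\qquad(v\notin J\cup Y).$$

Brouwer's theorem therefore provides a fixed point $z\in Q$. Since $J=\{v:z_v>1/2\}$, different sets $J$ give different fixed points of $f$. By Lemma 3.5(2), at least $k-1$ eigenvalues of the Jacobian are at least $L/(2\kappa^2)>1$. ∎

*Proof (Theorem 3.3).* For $v\ne j$ put
$$q^{vj}=\frac{W^T(w_v-w_j)}{\|w_v-w_j\|^2}.$$
The $j$-th entry of this vector is $-1/2$, and $\|q^{vj}\|^2\le\lambda_+/(2\lambda_-)\le\kappa^2$, with $\lambda_\pm$ as in the proof of Lemma 3.5. Call a number *heavy* if its absolute value exceeds $\tau=1/(100\log n)$. Each row of $G$ and each $q^{vj}$ has at most $m=\kappa^2/\tau^2$ heavy entries.

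Draw an arrow from $j$ to $i\ne j$ if there is a $v$, possibly equal to $j$, such that $G_{vj}$ is heavy and one of the following holds:

- $G_{vi}$ is heavy;
- $v\ne j$ and $q^{vj}_i$ is heavy.

At most $2m^2$ arrows leave each index. In the underlying undirected graph, the set $V$ of vertices of degree at most $16m^2$ therefore has at least $3n/4$ elements. For small $c$, Lemma 3.6 applies with $R=n/2$.

As test vectors take the rows of $G$ and the $q^{vj}$, with heavy entries replaced by zero and all others by their absolute values. For small $c$, the right side of (4) is at most
$$\frac{2k}{n}\Big(2\kappa\sqrt n+\frac{\kappa^2}\tau\Big)+\frac4{100}\le\frac1{10}.$$
Let $J$ be one of the resulting sets. By independence, $G_J$ has no heavy entry off the diagonal, and for each $v$ there is at most one $j\in J$ with $G_{vj}$ heavy. If such a $j\ne v$ exists, then $q^{vj}$ has no heavy entry in $J\setminus\{j\}$.

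Let $J'\subset J$ be nonempty, and let $z\ge0$ be supported in $J'$ with $\|z\|_\infty=1$. Then $\max_{j\in J'}(Gz)_j\ge9/10$. Consider $v\notin J'$. If some $j\in J'$ has $G_{vj}$ heavy and $z_j>1/4$, then $(q^{vj})^Tz\le-1/8+1/10<0$, which means $(Gz)_v<(Gz)_j$. Otherwise $(Gz)_v\le1/4+1/10$. In both cases $(Gz)_v<\max_{j\in J'}(Gz)_j$, so $J'$ is CIPS.

Finally, the absolute row sums of $G_J-I$ are at most $1/10$, so $G_J^{-1}\mathbf 1$ is positive. Since $J$ is CIPS, its extension by zero is a strict equilibrium. ∎

*Proof (Theorem 3.4).* All constants in this proof depend only on $h$.

*Parameters.* Choose an integer $M\ge2$ so large that
$$\theta=\frac{\pi}{2M},\qquad H=hM,\qquad\Lambda=2^{1/(2H+2)}$$
satisfy $\Lambda\cos\theta>1$. This is possible because $\log\Lambda$ has order $1/M$, whereas $\log\cos\theta=O(1/M^2)$. Choose $\gamma\in(0,1)$ with
$$(1-\gamma)\Lambda\cos\theta>1+2\gamma.\tag{10}$$
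For $0\le i\le H$ define $\phi_i\in(0,\pi/4]$ by $\cos\phi_i+\sin\phi_i=\Lambda^{i+1}$.

*Patterns.* Take the complete $D$-ary tree with leaves at level $0$ and root at level $h$. Write $a^+$ for the parent of a node $a$, and assign orthonormal vectors $e_a$ to the nodes. A *point* is a vector
$$g=\cos(j\theta)\,e_a+\sin(j\theta)\,e_{a^+},\qquad a\ne\text{root},\quad j\in\{0,\dots,M-1\}.\tag{11}$$
Its *base* is $a$ and its *height* is $M\cdot\mathrm{level}(a)+j$. We also count $e_{\rm root}$ as a point, of height $H$ and with the root as its base. Replacing $j$ by $j+1$ in (11) gives a point $g^+$ whose height is larger by one.

A *triple* $v=(g,g',i)$ consists of two points and an integer $i\ge0$ not exceeding either of their heights. The *height* of $v$ is the smaller of the two heights. To $v$ we assign the nonnegative unit vector $u^v$ with coordinates
$$u^v_a=\big(g_a^2\cos^2\phi_i+(g'_a)^2\sin^2\phi_i\big)^{1/2}.$$
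It has at most four nonzero coordinates, so $\mathbf 1^Tu^v\le2$. Moreover, $u^v\le g\cos\phi_i+g'\sin\phi_i$. The triple $(g,g,0)$ gives the vector $g$ itself.

There are $\Theta(D^h)$ points, and hence $n_1=\Theta(D^{2h})$ triples. Let $U$ have the vectors $u^v$ as columns, each triple being used once or twice, and put
$$G=(1-\gamma)\,U^TU+\gamma I.$$
This matrix has unit diagonal, and its size can be any integer in $[n_1,2n_1]$. Each node lies in the support of $O(D)$ points, and so in the support of $O(D^{h+1})$ columns. Since $\|U\|^2$ is at most the largest row sum of $U$ times its largest column sum, the eigenvalues of $G$ lie between $\gamma$ and $O(D^{h+1})$.

Let $z$ be an equilibrium of $G$, and put $y=(1-\gamma)Uz\ge0$. Then
$$y^Tu^v+\gamma z_v\le1\quad\text{for all }v,\text{ with equality for tight }v.\tag{12}$$
In particular, $y^Tg\le1$ for every point $g$, and so $y\le\mathbf 1$. As $G$ has nonnegative entries, also $z\le\mathbf 1$. Let $c_0>0$ be a constant lower bound for the nonzero entries of $(1-\gamma)U$. For each node $a$,
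$$\sum_{v:\,u^v_a>0}z_v\le y_a/c_0\le1/c_0.\tag{13}$$

*Step 1: $\mathbf 1^Tz$ is bounded by a constant.* Let $Z_m$ be the sum of $z_v$ over the columns of height less than $m$, so that $Z_0=0$. Fix $m<H$. Let $y'$ be the contribution of these columns to $y$, and put $X=\{a:y'_a>\gamma\}$. Then $|X|\le2Z_m/\gamma$.

Consider a tight $v$ of height $m$ such that the support of $u^v$ avoids $X$. We claim that there is a point $q$ of height at least $m+1$ whose restriction $\bar q$ to the support of $u^v$ satisfies
$$y^T\bar q\ge(1-\gamma)\Lambda^{-m-1}\cos\theta-\gamma.\tag{14}$$
We have $y^Tu^v\ge1-\gamma$, and the third entry of $v$ is at most $m$. So one of the two points of $v$, which we call $g$, satisfies $y^Tg\ge(1-\gamma)\Lambda^{-m-1}$. If $g$ has height greater than $m$, take $q=g$.

Otherwise write $g$ as in (11) and take $q=g^+$. If $j=0$, then $\bar q\ge g\cos\theta$, and (14) follows. If $j\ge1$, then
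$$\bar q=q=g\cos\theta+\dot g\sin\theta,\qquad\dot g:=-\sin(j\theta)\,e_a+\cos(j\theta)\,e_{a^+}.$$
A point $\tilde g$ of height at least $m$ with $\tilde g_a>0$ has base $a$ and angle at least $j\theta$. Hence all points of height at least $m$ satisfy $\tilde g_a\sin(j\theta)\le\tilde g_{a^+}\cos(j\theta)$. After squaring, this inequality passes to every column of height at least $m$. These columns thus have nonnegative inner product with $\dot g$. It follows that $y^T\dot g\ge-y'_a\ge-\gamma$, which proves (14).

Now suppose that two such columns had disjoint supports, and let $q,q'$ be the corresponding points. The vector of the triple $(q,q',m+1)$ is then at least $\bar q\cos\phi_{m+1}+\bar q'\sin\phi_{m+1}$ in every coordinate. By (14) and (10), its inner product with $y$ is at least
$$\Lambda^{m+2}\big((1-\gamma)\Lambda^{-m-1}\cos\theta-\gamma\big)\ge(1-\gamma)\Lambda\cos\theta-\sqrt2\,\gamma>1.$$
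This contradicts (12).

Consequently, some set of at most $|X|+4$ nodes meets the support of every tight column of height $m$. By (13),
$$Z_{m+1}\le Z_m+(2Z_m/\gamma+4)/c_0.$$
The same bound holds for $m=H$, because columns of that height are supported on the root. Hence $\mathbf 1^Tz=Z_{H+1}=O(1)$.

*Step 2: the number of tight indices is bounded by a constant.* Let $v$ be tight, let $g$ be either of its points, and let $g'$ be the other. Coordinatewise, $(u^v)^2=\mu g^2+(1-\mu)(g')^2$, where $\mu\ge\mu_0:=\sin^2\phi_0$. Let $a$ be the base of $g$, and put $\eta=(1+1/c_0)\,y_a$. We show that
$$\eta\ge\tfrac18\mu_0^2\sin^2\theta.\tag{15}$$

We may assume $\eta<\mu_0/4$. By (12) and (13),
$$1-y_a/c_0\le y^Tu^v\le y^Tg+\sqrt{1-\mu}\le y^Tg+1-\mu_0/2.$$
Thus $y^Tg-y_a\ge\mu_0/2-\eta>\mu_0/4$. This forces $g\ne e_a$ and $y_{a^+}\ge\mu_0/4$.

Replace $g$ by the higher point $e_{a^+}$ to obtain another triple $\tilde v$. Only the coordinates $a$ and $a^+$ of the associated vector change. The first decreases by at most $1$. The square of the second increases by $\mu\cos^2(j\theta)\ge\mu_0\sin^2\theta$, so the coordinate itself increases by at least half of this amount. Therefore
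$$1\ge y^Tu^{\tilde v}\ge1-\eta+\tfrac18\mu_0^2\sin^2\theta,$$
which is (15).

By Step 1, $\mathbf 1^Ty\le2\cdot\mathbf 1^Tz=O(1)$. Hence (15) leaves only $O(1)$ nodes that can be the base of a point in a tight triple. Each node is the base of at most $M$ points, so there are $O(1)$ tight indices.

*Step 3: arbitrary $n$ and strictness.* Every $n\ge n_1$ is a sum of $\lfloor n/n_1\rfloor$ integers in $[n_1,2n_1]$. Let $G$ now be the block diagonal matrix with blocks of these sizes, each constructed as above. The eigenvalue bounds are unchanged. On each block, an equilibrium is either zero, with no tight index, or an equilibrium of that block. So every equilibrium has at most $k_0=O(n/D^{2h})$ tight indices.

All equilibria of sufficiently close matrices have support of size at most $k_0$. Otherwise some set $J$ with $|J|>k_0$ would be the support of an equilibrium along a sequence of matrices tending to $G$. These equilibria would converge to $G_J^{-1}\mathbf 1$, extended by zero. This is an equilibrium of $G$ for which all of $J$ is tight, a contradiction.

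A non-strict equilibrium with support $J$ requires $(G_{vj})_{j\in J}\,G_J^{-1}\mathbf 1=1$ for some $v\notin J$. These are finitely many rational equations in the off-diagonal entries, and none of them holds at the identity matrix. An arbitrarily small symmetric perturbation of the off-diagonal entries therefore violates all of them. The perturbed matrix has the required properties if $K$ is large enough. ∎

## 4. Numerical Considerations

The hub already has a strong effect at the sizes used in [4, Section 4], and its fixed points can be counted exactly for large $\beta$.

By (5), an equilibrium has equal weights on the $k$ non-hub indices in its support. If the hub is not in the support, the equilibrium condition is $1\le k\le k_*$. If it is, its normalized weight equals $(A-k(t-r))/(A+kB)$, so the condition is $0\le k<k_*$. When $k_*$ is not an integer, (5) shows that all these equilibria are strict. Lemma A.1 then gives
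$$|\mathrm{Fix}(f)|=2\sum_{0\le k<k_*}\binom{n-1}{k}-1\qquad\text{for all sufficiently large }\beta.$$
The table evaluates this formula for $\kappa=2$.

| $n$ | $k_*$ | Hub configuration | Orthonormal patterns |
|---|---|---|---|
| 20 | 8.56 | $339{,}531$ | $1{,}048{,}575$ |
| 50 | 11.67 | $8.0\times10^{10}$ | $1.1\times10^{15}$ |
| 500 | 31.86 | $4.4\times10^{49}$ | $3.3\times10^{150}$ |

A set of more than $k_*$ non-hub patterns violates the CIPS condition at its barycenter. For $n\in\{20,50\}$, every face with $15$ vertices is such a set or has one as a facet. None of these faces satisfies the hypothesis of [4, Theorem 3.1], whereas all sampled faces of this size passed the test in the random configurations of [4] with the same $n$ and $\kappa$. The success rate observed there thus depends on the randomness of the distortion as well as on its condition number.

## 5. Conclusion

We have determined how many fixed points the condition number guarantees for linearly independent unit patterns. For $\beta\to\infty$, exponentially many are guaranteed exactly when $\kappa=1+O(n^{-1/2})$. For fixed $\kappa>1$, the guaranteed number is $n^{(\kappa/(\kappa^2-1)+o(1))\sqrt n}$, and this rate is already reached at $\beta$ of order $\sqrt n\log n$. For $\kappa=n^\alpha$ and $\beta\to\infty$, the guaranteed number is superpolynomial if $\alpha<1/4$ and polynomial if $\alpha>1/4$.

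Several questions remain open. The polynomial degree obtained for $\alpha>1/4$ is very large, and we do not know its optimal value. At $\alpha=1/4$, monotonicity in $\kappa$ gives only $\log N_\infty=n^{o(1)}$. We also do not know how Theorem 2.2 changes at finite $\beta$.

## Appendix A. The Fixed Points for Large $\beta$

The solutions of (2) are the symmetric logit equilibria of the game with payoff matrix $G$, and their convergence to Nash equilibria is classical [10]. For completeness, we prove the version used above.

**Lemma A.1.** *Fix $W\in\mathcal W(n,\kappa)$. For all sufficiently large $\beta$, the strict equilibria give pairwise distinct fixed points of $f$, which are unstable whenever the support has at least two elements. If all equilibria are strict, there are no other fixed points.*

*Proof.* Let $z$ be a strict equilibrium with support $J$. Put $c^*=1/\mathbf 1^Tz$ and $p^*=c^*z$. With $T=1/\beta$, equation (2) is equivalent to the following system in $(p,c)$:
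$$(Gp)_j-T\log p_j=c\quad(j\in J),\qquad p_v=e^{((Gp)_v-c)/T}\quad(v\notin J),\qquad\mathbf 1^Tp=1.$$
Near $(p^*,c^*)$ we have $(Gp)_v-c<0$ for $v\notin J$. The exponentials therefore extend smoothly by zero to $T\le0$, and $(p^*,c^*)$ solves the system at $T=0$.

Let $(\dot p,\dot c)$ lie in the kernel of the linearization there. Then $\dot p$ is supported on $J$, $\mathbf 1^T\dot p=0$, and $(G\dot p)_j=\dot c$ on $J$. Hence $\dot p^TG\dot p=0$, so the kernel is trivial. The implicit function theorem gives a locally unique solution for small $T>0$, and it tends to $(p^*,c^*)$. If $|J|\ge2$, it is eventually unstable by Lemma 3.5(2). Different equilibria have different supports, and so give different limits.

Conversely, let $p^*$ be a limit of solutions of (2) along a sequence $\beta\to\infty$. By (2), $p^*$ is supported on the indices at which $Gp^*$ is maximal. This maximum equals $c^*=(p^*)^TGp^*>0$, so $p^*/c^*$ is an equilibrium. The corresponding values $c=(Gp)_j-T\log p_j$, with $j$ in its support, tend to $c^*$. If this equilibrium is strict, local uniqueness shows that the solutions eventually coincide with the one constructed above. Compactness of the simplex now gives the last assertion. ∎
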